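# Full-Truckload Rolling Inventory under Uncertainty: A Tight Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rolling inventory, in which inbound trailers wait in a warehouse yard to be reused for outbound orders, when trucks and orders become known only over time. Their joint distribution is arbitrary and is accessed through a simulator that continues any given history. Let $R(\pi)$ and $C(\pi)$ be the expected handling savings and trailer costs of a policy $\pi$. For fixed $\theta\in(0,1]$ and $\varepsilon>0$, we give a polynomial-time policy that parks only full trailers. Its expected net savings are at least $(1-e^{-\theta})R(\pi)-\theta C(\pi)$ for every other such policy $\pi$, less an $\varepsilon$ fraction of the expected handling bill. The horizon, the stock levels and the number of products are unrestricted. Unless NP $\subseteq$ BPP, the coefficient $1-e^{-\theta}$ cannot be increased for any $\theta\in(0,1]$, even with two periods and independent orders. The guarantee extends to partial unloading, though not to preloading with other products, if the horizon or the ratio of handling cost to holding cost is bounded. Our method also gives a $(1-1/e-\varepsilon)$-approximation of the best online policy for bipartite matching with arbitrarily correlated arrivals and arbitrary degrees, given a simulator and a bounded ratio between edge weights.

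## 1 Introduction

A load that passes through a warehouse is usually handled twice, once into the racks and once out of them. Muriel and Ruiz-Benitez (2003) observed that part of this work can be avoided. If an inbound trailer waits in the yard until an order asks for some of its contents, that part of the load never has to move. They named this practice *rolling inventory*. For a known schedule, they showed that the best way to park full trailers is given by a minimum cost flow. On industry data this *Full-Truckload* policy saved about 8%, nearly as much as their more elaborate policies. They left open the stochastic version of the problem, in which the schedule is revealed over time.

In this paper we take up that version. Parking a trailer is now a bet. A suitable order may not come, a trailer of another product may serve it better, or other orders may use up the stock on the floor and force the trailer to be unloaded. We keep the three cost parameters of the original model:

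$c_h$ = handling cost saved per truckload that stays in its trailer.

$c_m$ = cost of moving a trailer between yard and dock (their $c_t$).

$h_y$ = cost of keeping a trailer in the yard for one period.

Let $R$ and $C$ denote the expected handling savings and trailer costs of a policy. Let $N$ be the number of inbound trucks, and let $H=c_h\mathbb E N$ be the expected bill for handling all of them. We say that a policy has *guarantee* $(\alpha,\theta,\varepsilon)$ against a class of policies if

$$R-C\ \ge\ \alpha R(\pi)-\theta C(\pi)-\varepsilon H\qquad\text{for every }\pi\text{ in the class.}\tag{1}$$

Savings and costs have to be weighted separately, because we show that net savings cannot be approximated within any constant factor unless NP $\subseteq$ BPP.

Our main result determines the best $\alpha$ for Full-Truckload policies and every $\theta\in(0,1]$. Given a simulator, $\alpha=1-e^{-\theta}$ is attainable in polynomial time for every fixed $\varepsilon>0$. For any larger $\alpha$ there is an $\varepsilon>0$ for which this is impossible, unless NP $\subseteq$ BPP. The algorithm allows any horizon and any dependence in the data, while the lower bound uses two periods and independent orders. In this sense, long horizons and correlated demand make the problem no harder.

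Research on dynamic matching with holding costs has examined structural properties of optimal policies (Hu and Zhou (2018)) and high-volume limits (Aveklouris et al. (2021)). For arbitrary dependence, Swamy and Shmoys (2005) approximate stochastic programs with a fixed number of stages. Chen and Goldberg (2018) give an additive approximation scheme for a single optimal stopping problem with any horizon.

The work closest to ours is that of Cetin, Chen and Goldberg (2025). They solve online packing linear programs with sparse columns to additive error $\varepsilon T$ over $T$ periods, and apply this to matching in graphs of bounded degree. They run a gradient method on the scenario tree and evaluate its iterates recursively, only where needed; see also Zhang and Jaillet (2025). We borrow this way of evaluating iterates. Their matching results do not involve holding costs or forced unloading. They also report a question of Vuong et al., who obtain the factor $1-1/e$ for online matching with explicitly listed scenarios and ask whether a simulator suffices. Theorem 3.5 shows that it does for bipartite graphs of any degree, with one side online and a bounded ratio between edge weights.

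Our algorithm repeatedly solves the deterministic problem on simulated schedules and penalizes the use of hindsight. This idea comes from progressive hedging (Rockafellar and Wets (1991)) and martingale duality (Rogers (2002), Haugh and Kogan (2004), Brown, Smith and Sun (2010)). The new ingredient is that one random variable per trailer measures all use of hindsight, and its second moment is at most one. The number of rounds is therefore independent of the horizon and of the number of trailers and orders that compete with one another.

For rounding we use systematic sampling (Madow (1949)) and independent offers, as is common in online matching; see Naor, Srinivasan and Wajc (2025). Guarantees of the form (1) are known for static facility location and submodular maximization (Feige et al. (2013), Sviridenko, Vondrák and Ward (2017)). Our lower bound adapts the covering construction of Feige (1998).

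Section 2 sets up the model. Section 3 proves the guarantee for the Full-Truckload case, and Section 4 extends it to partial unloading when $T$ or $c_h/h_y$ is bounded. Section 5 shows that it is best possible.

## 2 Structure of Policies

There are $P$ products and $T$ periods. A *scenario* $\omega=(\omega_1,\dots,\omega_T)$ is drawn from an arbitrary distribution with finite support, which our decisions do not affect. In period $t$ we learn $\omega_t$ and then act. The *history* $\omega^t=(\omega_1,\dots,\omega_t)$ may contain forecasts and advance orders. It determines the following data:

$A_{pt}$ = number of trucks, each full of product $p$, that arrive in period $t$.

$F_{op}$ = fraction of a truckload of product $p$ in order $o$, for each order whose departure period $T_o$ is $t$. We have $\sum_pF_{op}\le1$.

$B_{pt}$ = stock of product $p$ in the warehouse and yard together at the end of period $t$. This is the initial stock plus arrivals minus demand.

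As in the deterministic model, all demand can be met, so $B_{pt}\ge0$. We assume that every scenario has at least one truck.

A *simulator* takes a history, possibly empty, and returns an independent scenario from the conditional distribution given that history. "Polynomial" refers to $T$, $P$, the length of the cost data, a known bound on the number of trucks and orders, and the time for one simulator call. We treat uniform random numbers as exact.

A Full-Truckload policy may be randomized. In period $t$ it chooses the integer number $n_{pt}\ge0$ of full trailers of product $p$ left in the yard, with $n_{p0}=n_{pT}=0$. It also sets $x_{op}\in\{0,1\}$ to indicate whether order $o$ leaves in a trailer of product $p$. All other trailers are unloaded. The constraints are

$$\sum_p x_{op}\le1,\qquad n_{pt}+\sum_{o:T_o=t}x_{op}\le n_{p,t-1}+A_{pt},\qquad n_{pt}\le\lfloor B_{pt}\rfloor.\tag{2}$$

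The last one ensures that goods needed by customers are not left in the yard. Savings and costs are

$$R=\mathbb E\sum_{o,p}c_hF_{op}x_{op},\qquad C=\mathbb E\sum_{p,t}\big[h_yn_{pt}+c_m(n_{pt}-n_{p,t-1})^+\big].$$

Trailers of one product are interchangeable, so $(n_{pt}-n_{p,t-1})^+$ of them are newly parked. Each pays in advance for its move back to the dock. The original model waives this charge if the trailer later leaves with a full order of its own product. We always charge it.

The following example shows that uncertainty destroys integrality. Take the original costs $c_h=500$, $c_m=50$ and $h_y=25$. One truck of each of three products arrives in period 1. In period 2 a single order asks for half a truckload each of two products, chosen uniformly at random. A pairing saves 250 and parking costs 75. Parking one, two or three trailers yields about 92, 100 and 25, respectively. Parking half of each trailer would yield $250-112.5=137.5$.

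## 3 Full-Truckload Case

**Theorem 3.1** *Fix rational numbers $\varepsilon\in(0,1)$ and $\theta\in(0,1]$. Let $k$ be a known bound on the number of products in an order, for instance $k=P$, and let*
$$\alpha=1-(1-\theta/k)^k>1-e^{-\theta}.$$
*There is a polynomial-time Full-Truckload policy with guarantee $(\alpha,\theta,\varepsilon)$ against all Full-Truckload policies. It makes $(2T/\varepsilon)^{O(1/\varepsilon^2)}$ simulator calls and solves at most that many linear programs of polynomial size.*

The theorem follows by combining Theorems 3.2 and 3.4 below. In this section and the next, we scale costs so that $c_h=1$ and assume, without loss of generality, that $1/\varepsilon$ is an integer.

### 3.1 Linear Programming Relaxation

Number the trucks in order of arrival. Truck $i$ arrives in period $a_i$ and carries product $p_i$. For $t\ge a_i$ and $T_o\ge a_i$ we define nonnegative variables:

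$e_{it}$ = fraction of trailer $i$ that is unloaded or sent out in period $t$.

$z_{it}$ = fraction of trailer $i$ in the yard at the end of period $t$.

$x_{io}$ = fraction of trailer $i$ that leaves with order $o$.

Variables of a truck that has not arrived are zero. A *plan* for a scenario is a vector $w=(e,z,x)$ satisfying

$$\sum_{s\le t}e_{is}+z_{it}=1\qquad\forall i,\ t\ge a_i,\tag{3}$$

$$\sum_{o:T_o=t}x_{io}\le e_{it},\qquad\sum_ix_{io}\le1,\qquad\sum_{i:p_i=p}z_{it}\le\lfloor B_{pt}\rfloor,\qquad z_{iT}=0.\tag{4}$$

Its value is

$$f(w)=\alpha\sum_{i,o}F_{op_i}x_{io}-\theta\sum_i\Big[c_mz_{ia_i}+h_y\sum_tz_{it}\Big].$$

The *period-$t$ coordinates* of $w$ are $e_{it}$, $z_{it}$ and the $x_{io}$ with $T_o=t$. Their coefficients in $f$ are determined by $\omega^t$. Each constraint in (4) involves the coordinates of a single period and is determined by the history of that period. Only (3) links different periods.

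A *rule* assigns a plan to each scenario. It is *adapted* if its period-$t$ coordinates depend only on $\omega^t$ and on random numbers independent of the scenario. Let $V$ be the maximum of $\mathbb Ef(w)$ over adapted rules. By linearity it is attained by a deterministic rule $w^*$.

A policy $\pi$ gives an adapted rule: keep $\min\{n_{pt},n_{p,t-1}\}$ old trailers and $(n_{pt}-n_{p,t-1})^+$ new ones, and serve the orders from the rest. Hence

$$V\ge\alpha R(\pi)-\theta C(\pi)\qquad\text{for every Full-Truckload policy }\pi.$$

**Theorem 3.2** *Any adapted rule $w$ can be converted online, with polynomial overhead, into a Full-Truckload policy with $R-C\ge\mathbb Ef(w)$.*

**Proof.** Put $\nu_{pt}=\theta\sum_{i:p_i=p}z_{it}$ and $X_{op}=\theta\sum_{i:p_i=p}x_{io}$, with $\nu_{p0}=0$. By (3) and (4),

$$\nu_{pt}+\sum_{o:T_o=t}X_{op}\le\nu_{p,t-1}+A_{pt},\qquad\sum_pX_{op}\le\theta.$$

At the start, draw independent numbers $U_p$ uniformly from $[0,1)$. We keep
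$$n_{pt}=\lfloor\nu_{pt}+U_p\rfloor$$
trailers of product $p$ in the yard. Since $\nu_{pt}\le\lfloor B_{pt}\rfloor$, this respects the stock constraint.

Let $o_1,\dots,o_m$ be the orders of period $t$. For product $p$, put $v_0=\nu_{p,t-1}+A_{pt}$ and $v_j=v_{j-1}-X_{o_jp}$. The product *offers* a trailer to $o_j$ if $\lfloor v_j+U_p\rfloor<\lfloor v_{j-1}+U_p\rfloor$. These floors differ by at most one, and $v_m\ge\nu_{pt}$. The number of offers is therefore at most $n_{p,t-1}+A_{pt}-n_{pt}$. Each order accepts the offer with the largest $F_{op}$, and declined trailers are unloaded. Thus (2) holds.

Now condition on the scenario and on $w$. We have $\mathbb En_{pt}=\nu_{pt}$. Since $n_{pt}$ moves in the same direction as $\nu_{pt}$,

$$\mathbb E(n_{pt}-n_{p,t-1})^+=(\nu_{pt}-\nu_{p,t-1})^+\le\theta\sum_{i:p_i=p,\ a_i=t}z_{it}.$$

So the expected cost is at most the cost term of $f$.

Product $p$ makes an offer to $o$ with probability $X_{op}$, independently of the other products. For $u>0$ let $s(u)=\sum_{p:F_{op}>u}X_{op}\le\theta$. This sum has at most $k$ terms. By the arithmetic-geometric mean inequality and concavity, the order saves more than $u$ with probability at least

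$$1-(1-s(u)/k)^k\ge\alpha\,s(u)/\theta.$$

Integrating over $u$ shows that it saves at least $\alpha\sum_iF_{op_i}x_{io}$ in expectation. ∎

### 3.2 Lagrangian Relaxation

The linear program defining $V$ has variables for every history, so it is too large to write down. We relax the requirement that the rule be adapted.

Let $\mathbb E_t$ denote expectation given $\omega^t$, and let $I_i$ indicate that the scenario has an $i$th truck. For a deterministic rule $w$, adapted or not, put $\bar e_{it}=\mathbb E_te_{it}$ and $\bar z_{it}=\mathbb E_tz_{it}$. Averaging in this way preserves (4) but may violate (3). The violation is

$$G_{it}(w)=\sum_{s\le t}\bar e_{is}+\bar z_{it}-1$$

once truck $i$ has arrived, and we set $G_{it}(w)=0$ otherwise. Write $G_i(w)=G_{iT}(w)=\sum_t\bar e_{it}-I_i$. It vanishes when $w$ is adapted.

**Lemma 3.3** *For any deterministic rules $w$ and $w'$:*

*(a) $G_{it}(w)=\mathbb E_tG_i(w)$, and $\mathbb EG_i(w)=0$.*

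*(b) $\mathbb EG_i(w)^2\le\mathbb EI_i$.*

*(c) $\mathbb E\sum_te_{it}G_{it}(w')=\mathbb E[G_i(w)G_i(w')]$, where $e$ belongs to $w$.*

**Proof.** (a) We have $\mathbb E_t\sum_{s>t}\bar e_{is}=\mathbb E_t\sum_{s>t}e_{is}$. This equals $\bar z_{it}$ if truck $i$ has arrived by period $t$, and $\mathbb E_tI_i$ otherwise. This gives the first claim. The second follows from $\sum_te_{it}=I_i$.

(b) Let $S=\sum_t\bar e_{it}$, so that $\mathbb ES=\mathbb EI_i$. Then

$$\mathbb ES^2\le2\,\mathbb E\sum_t\bar e_{it}\,\mathbb E_t\sum_{s\ge t}e_{is}\le2\,\mathbb EI_i.$$

Since $S=0$ when $I_i=0$, we get $\mathbb E(S-I_i)^2=\mathbb ES^2-\mathbb EI_i\le\mathbb EI_i$.

(c) By (a), $\mathbb E[e_{it}G_{it}(w')]=\mathbb E[\bar e_{it}G_i(w')]$. Summing over $t$ gives $\mathbb E[(G_i(w)+I_i)G_i(w')]$. Finally, $I_iG_i(w')=G_i(w')$ has mean zero. ∎

Part (c) says that a penalty on the departure periods of a trailer acts as an inner product on violations. Part (b) says that these violations have bounded norm, whatever the horizon.

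**Theorem 3.4** *There is an adapted rule $w'$ with $\mathbb Ef(w')\ge V-\varepsilon\,\mathbb EN$ that can be evaluated online within the bounds of Theorem 3.1.*

**Proof.** Set
$$\eta=\varepsilon/2,\qquad K=64/\varepsilon^2,\qquad\delta=\varepsilon^2/132,\qquad M=(T/\delta)^2.$$

*The algorithm.* To each round $j\le K$ and each history, attach a *batch* of $M$ scenarios drawn by the simulator from that history. The batches are independent of one another and of the true scenario.

We define $w^j$, $\hat w^j$ and $\hat G^j$ by induction on $j$. For each scenario $\omega$, let $w^j(\omega)$ be an optimal vertex, chosen by a fixed deterministic algorithm, of

$$\text{Problem }LR_j(\omega):\qquad\max\ f(w)-\eta\sum_{i,t}e_{it}\sum_{l<j}\hat G^l_{it}(\omega)\qquad\text{subject to (3), (4)}.$$

This is feasible, since every truck can be unloaded on arrival. The period-$t$ coordinates of $\hat w^j(\omega)$ are the averages of those of $w^j(\xi)$ over the scenarios $\xi$ in the round-$j$ batch of $\omega^t$. We obtain $\hat G^j_{it}$ from the formula for $G_{it}$, using $\hat e^j,\hat z^j$ in place of $\bar e,\bar z$.

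Finally, let $\hat w=\frac1K\sum_j\hat w^j$. Its period-$t$ coordinates depend only on $\omega^t$ and the batches, and it satisfies (4) exactly.

*Sampling error.* Write $G^j=G(w^j)$ and $D^j_i=\max_t|\hat G^j_{it}-G^j_{it}|$. Condition on the true scenario and on the batches of earlier rounds, which determine the rule $w^j$. Each coordinate of $\hat w^j$ is then an unbiased average of $M$ independent variables in $[0,1]$. Its expected absolute error is at most $1/(2\sqrt M)$. At most $2T$ coordinates enter $D_i^j$, and none do if $I_i=0$. Therefore

$$\mathbb ED^j_i\le\delta\,\mathbb EI_i,\qquad\mathbb Ef(\hat w^j)=\mathbb Ef(w^j).\tag{5}$$

*Convergence.* Compare $w^j(\omega)$ with $w^*(\omega)$ in Problem $LR_j(\omega)$. Since $\sum_te_{it}=I_i$, replacing $\hat G^l$ by $G^l$ changes the objective of either plan by at most $\eta\sum_i\sum_{l<j}D^l_i$. Take expectations, applying Lemma 3.3(c) with the batches held fixed. As $G_i(w^*)=0$, we obtain

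$$\mathbb Ef(w^j)-\eta\sum_i\sum_{l<j}\mathbb E[G^j_iG^l_i]\ \ge\ V-2\eta K\delta\,\mathbb EN.$$

Let $\Gamma_{it}=\frac1K\sum_jG^j_{it}$ and $\Gamma_i=\Gamma_{iT}$. Average the last inequality over $j$, using

$$2\sum_j\sum_{l<j}G^j_iG^l_i=K^2\Gamma_i^2-\sum_j(G^j_i)^2.$$

With (5) and Lemma 3.3(b), this gives

$$\mathbb Ef(\hat w)\ \ge\ V+\frac{\eta K}2\sum_i\mathbb E\Gamma_i^2-\frac\eta2\,\mathbb EN-2\eta K\delta\,\mathbb EN.\tag{6}$$

The term in $\Gamma$ will pay for restoring (3).

*Repair.* Fix a truck $i$. Starting with a mass $z'_{i,a_i-1}=1$, which serves only to begin the recursion, define for $t\ge a_i$

$$y_t=\min\{\hat e_{it},z'_{i,t-1}\},\qquad z'_{it}=\min\{\hat z_{it},z'_{i,t-1}-y_t\},\qquad e'_{it}=z'_{i,t-1}-z'_{it}.$$

For $T_o=t$, put $x'_{io}=\hat x_{io}y_t/\hat e_{it}$, or zero if $\hat e_{it}=0$. Then (3) holds, and $x'\le\hat x$, $z'\le\hat z$ and $\sum_{o:T_o=t}x'_{io}\le y_t\le e'_{it}$. So $w'$ is an adapted rule. Its costs are no higher than those of $\hat w$, and truck $i$ loses savings of at most $\sum_t(\hat e_{it}-y_t)$.

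Let $L_t=\sum_{s\le t}\hat e_{is}$ and $\Delta_i=\max_{t\ge a_i}|L_t+\hat z_{it}-1|$. By induction $z'_{it}\ge1-L_t-\Delta_i$, because both terms of the minimum defining $z'_{it}$ satisfy this bound. Consequently

$$\hat e_{it}-y_t\le\min\{\hat e_{it},(L_t-1+\Delta_i)^+\}\le(L_t-1+\Delta_i)^+-(L_{t-1}-1+\Delta_i)^+.$$

The sum over $t$ telescopes. Since $L_T\le1+\Delta_i$, the loss is at most $2\Delta_i$.

Now $\Delta_i\le\max_t|\Gamma_{it}|+\frac1K\sum_jD^j_i$, and

$$2\max_t|\Gamma_{it}|\le\frac{\eta K}8\max_t\Gamma_{it}^2+\frac{8}{\eta K}I_i.$$

Given the batches, $\Gamma_{it}$ is a martingale by Lemma 3.3(a). Doob's inequality gives $\mathbb E\max_t\Gamma_{it}^2\le4\,\mathbb E\Gamma_i^2$. The total expected loss is thus at most

$$\frac{\eta K}2\sum_i\mathbb E\Gamma_i^2+\Big(\frac8{\eta K}+2\delta\Big)\mathbb EN.$$

Subtracting this from (6) yields

$$\mathbb Ef(w')\ge V-\Big(\frac\eta2+\frac8{\eta K}+2(\eta K+1)\delta\Big)\mathbb EN\ge V-\varepsilon\,\mathbb EN.$$

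*Running time.* We draw a batch only when it is first needed, and then store it. Let $\kappa_j$ bound the number of simulator calls, and of linear programs, needed to compute $\hat w^1,\dots,\hat w^j$ along one scenario. Round $j$ evaluates $w^j$ on $TM$ simulated scenarios, and each evaluation needs the earlier rounds along that scenario. Hence we may take $\kappa_0=0$ and $\kappa_j=\kappa_{j-1}+TM(1+\kappa_{j-1})$, which gives $\kappa_K<(1+TM)^K$.

The feasible region of $LR_j(\omega)$ does not depend on $j$, so its vertices and their averages have polynomial length. Computing the period-$t$ coordinates of $w'$ uses no part of the true scenario beyond $\omega^t$. ∎

### 3.3 Matching without Costs

The preceding proofs used only that each saving lies in $[0,1]$, and not that $\sum_pF_{op}\le1$. They therefore apply to online bipartite matching. When holding is free, the additive error can be removed.

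**Theorem 3.5** *A bipartite graph has $n$ known offline nodes. In each of $T$ periods one online node arrives with its edges, and must be matched at once or discarded. Edge weights lie in $[\gamma,1]$, and arrivals follow an arbitrary process given by a simulator. For fixed $\gamma,\varepsilon>0$, a polynomial-time policy earns at least $1-1/e-\varepsilon$ times the expected weight of the best online policy.*

**Proof.** Assume $\varepsilon\le1/2$. Treat the offline nodes as trucks of distinct products that arrive in period 1, with no costs and no stock limit. Let $x_{it}$ be the variable for the edge from $i$ to the node of period $t$, and let $f$ be the weight of the fractional matching.

We start the algorithm in the first period that has an edge, and condition on the history up to that point. The expected size $\bar m$ of a maximum matching is then at least 1. The greedy policy shows that $V\ge\gamma\bar m/2$.

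Since holding is free, we may require $e_{it}=x_{it}$ for $t<T$ in every plan, including $w^*$. Then $G_i=\sum_{t<T}(\mathbb E_tx_{it}-x_{it})$. The computation in Lemma 3.3(b) gives

$$\mathbb EG_i^2\le\mathbb E\Big(\sum_t\mathbb E_tx_{it}\Big)^2+\mathbb E\Big(\sum_tx_{it}\Big)^2\le3\,\mathbb E\sum_tx_{it}.$$

These bounds sum to at most $3\bar m$. So (6) holds with $\frac\eta2\mathbb EN$ replaced by $\frac{3\eta}2\bar m$. Multiply $M$ by $n^2$, so that now $\delta n=\varepsilon^2/132$.

We repair $\hat x$ differently. Multiply it by $1-\varepsilon$, and cut off the assignments of each offline node when their total reaches one. Let $D_i=\frac1K\sum_jD_i^j$. Since $\sum_t\hat x_{it}\le1+\Gamma_i+D_i$, node $i$ loses at most

$$(\Gamma_i-\varepsilon)^++D_i\le\frac{\Gamma_i^2}{4\varepsilon}+D_i.$$

As $(1-\varepsilon)\eta K/2\ge1/(4\varepsilon)$, the resulting online fractional matching has expected weight at least

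$$(1-\varepsilon)V-\tfrac34\varepsilon\bar m-\tfrac12\varepsilon\ \ge\ (1-4\varepsilon/\gamma)V.$$

The rounding of Theorem 3.2 with $\theta=1$ keeps a $1-1/e$ fraction of this weight. Rescaling $\varepsilon$ completes the proof. ∎

Any other online rounding scheme can be used in the last step. That of Naor, Srinivasan and Wajc (2025) keeps a $0.652$ fraction when there are no costs.

## 4 General Case

Muriel and Ruiz-Benitez also allow a trailer to be partly unloaded before it is parked. Under uncertainty one may want to do this repeatedly. A *single-product policy* treats each new or parked trailer, with current load $\lambda$, in one of four ways in each period:

1. It sends the trailer out with an order $o$, saving $c_h\min\{\lambda,F_{op}\}$.
2. It unloads the trailer.
3. It keeps the trailer as it is.
4. It reduces the load and keeps the trailer.

Keeping a trailer costs $h_y$, plus $c_m$ if it is new. Reducing the load costs a further $c_m$ for a new trailer and $2c_m$ for a parked one. Each order takes at most one trailer. The loads of product $p$ in the yard total at most $B_{pt}$, and the yard ends empty.

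This class contains the Full-Truckload and Partial-Truckload policies of the original paper. It excludes their Ready-To-Go policy, which preloads a trailer with other products.

**Theorem 4.1** *Fix $\varepsilon>0$, $\theta\in(0,1]$ and an upper bound on $\min\{T,c_h/h_y\}$. There is a polynomial-time single-product policy with guarantee $(1-e^{-\theta},\theta,\varepsilon)$ against all single-product policies.*

**Proof.** It suffices to obtain an error of $O(\varepsilon)\mathbb EN$. We may take the benchmark $\pi$ to be deterministic. We may also assume $(1-e^{-\theta})R(\pi)\ge\theta C(\pi)$, since otherwise unloading everything is a better benchmark. Then $C(\pi)\le R(\pi)\le\mathbb EN$.

*Simplifying the benchmark.* If $T$ is bounded, let $\ell=T$ and regard the horizon as one block. Otherwise let $\ell=\lceil1/(\varepsilon h_y)\rceil$, and empty the yard every $\ell$ periods, with a uniformly random offset that our policy also uses. The expected number of trailers that $\pi$ loses is at most $C(\pi)/(h_y\ell)\le\varepsilon\,\mathbb EN$.

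Next, round every load down to a multiple of $\varepsilon$. Skip reductions that become void, and unload trailers whose load becomes zero. Also unload a trailer instead of pairing it whenever $F_{op}<\varepsilon$. These changes raise no cost and lose at most $2\varepsilon$ per trailer.

We can now treat each block separately, conditional on the history before it. Below, $N$ counts the trucks of the block and $\pi$ is the simplified benchmark.

*A concave objective.* A *strategy* for product $p$ is an online way of handling its trailers under these restrictions, except that trailers are offered to orders instead of being sent. It makes at most one offer per order, and a declined trailer is unloaded.

A *profile* $\mu$ gives a distribution over strategies for each product. To execute it, the products draw their strategies independently, and each order accepts its best offer. Let $X_o(u)$ be the expected number of offers to $o$ that would save more than $u$, given the scenario. Both $X$ and the expected cost $C(\mu)$ are linear in $\mu$. By independence, the expected net savings are at least

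$$\Psi(\mu)=\mathbb E\sum_o\int_0^1\big(1-e^{-X_o(u)}\big)\,du-C(\mu),$$

which is concave in $\mu$. Let $\mu^*$ be the profile in which each product follows its part of $\pi$ with probability $\theta$, and otherwise unloads everything. Then $\Psi(\mu^*)=(1-e^{-\theta})R(\pi)-\theta C(\pi)$.

*Maximizing $\Psi$.* We use the method of Frank and Wolfe (1956). Start with the profile $\mu^0$ that unloads everything. In round $j$, find a profile $\tau$ that maximizes the derivative of $\Psi$ at $\mu^{j-1}$ in the direction $\tau-\mu^{j-1}$, up to an expected error $\zeta$. Set $\mu^j=(1-\varepsilon^2)\mu^{j-1}+\varepsilon^2\tau$.

Every profile has $X_o(u)\le1/\varepsilon$, since only products with $F_{op}\ge\varepsilon$ make offers. It also has $\sum_oX_o(u)\le N$. Any two profiles therefore satisfy $\sum_o(X_o(u)-X'_o(u))^2\le2N/\varepsilon$. By concavity and Taylor's theorem, the gaps $g_j=\Psi(\mu^*)-\mathbb E\Psi(\mu^j)$ obey

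$$g_j\le(1-\varepsilon^2)g_{j-1}+\varepsilon^2\zeta+\varepsilon^3\,\mathbb EN.$$

Since $g_0\le\mathbb EN$, the gap after $\lceil\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ rounds is at most $2\varepsilon\,\mathbb EN+\zeta$.

*Finding $\tau$.* The derivative separates by product. A product earns $\int_0^se^{-X_o(u)}du$ for offering a saving $s$ to order $o$, and pays its own costs. These rewards can be computed to any polynomial precision, and we absorb that error in $\zeta$.

Each product thus faces a dynamic program with at most $\ell$ stages. Its controlled state is the number of parked trailers with each load. If $\bar N$ bounds the number of trucks, there are at most $S=(\bar N+1)^{1/\varepsilon}$ states. For a given history, the best transition between two states is a transportation problem that assigns trailers to orders, to load classes or to unloading.

We solve this program by sparse sampling (Kearns, Mansour and Ng (2002)). Attach to each history a fresh batch of $M$ one-period continuations. In the Bellman recursion, replace the expectation by the batch average, and act greedily with respect to the resulting estimates.

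True values lie in $[0,\bar N]$. Each stage therefore adds at most $S\bar N/\sqrt M$ to the expected largest error, over states, in the continuation values. A greedy decision loses at most twice this largest error. So the greedy strategy loses at most $2\ell^2S\bar N/\sqrt M$ in expectation.

A polynomial $M$ makes $\zeta\le\varepsilon/T$. Over all blocks, these errors total at most $\varepsilon$, which is at most $\varepsilon$ times the expected number of trucks.

As before, batches are drawn on demand and stored. One decision in round $j$ visits $O(M^\ell)$ histories. At each of them it computes $X$ by running the strategies of earlier rounds. Both $\ell$ and the number of rounds are constant, so the total time is polynomial. ∎

## 5 Worst Case

We now show that the coefficient $1-e^{-\theta}$ cannot be improved. We use the hardness of Label Cover (Arora et al. (1998), Raz (1998); see Feige (1998) for the regular form).

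An instance consists of a biregular bipartite graph on $\mathcal A\cup\mathcal B$, an alphabet $\Sigma$, and a map $\psi_{ab}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ of the vertices *satisfies* edge $ab$ if $\psi_{ab}(\sigma(a))=\sigma(b)$. For every $s>0$ there is an alphabet size $q$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or none satisfies more than an $s$ fraction.

**Theorem 5.1** *Let $\theta\in(0,1]$ and $\alpha>1-e^{-\theta}$. There is an $\varepsilon>0$ such that, unless NP $\subseteq$ BPP, no polynomial-time single-product policy has guarantee $(\alpha,\theta,\varepsilon)$ against Full-Truckload policies on all instances. This holds even if $T=2$, the inbound schedule is known, and the orders are independent draws from an explicitly listed distribution.*

**Proof.** We may assume $\alpha\le1$. Choose constants in the following order:

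- $\delta\le(\alpha-1+e^{-\theta})/7$, with $1/\delta$ a positive integer;
- an integer $d\ge2$ with $(1-1/d)^{d\beta}\ge e^{-\beta}-\delta$ for all $\beta\in[0,3]$;
- $L=3d/\delta$ and $s=\delta/(dL)^2$;
- a rational $c\in[e^{-\theta},e^{-\theta}+\delta]$.

Take a Label Cover instance for this $s$. Put $m=|\mathcal A|$ and $k=dq$. By taking disjoint copies, we may assume that $n=\delta m$ is an integer.

*Construction.* There is a product for each pair $(a,v)\in\mathcal A\times\Sigma$. One truck of each arrives in period 1, which has no orders. Period 2 has no trucks and $n$ independent orders.

To generate an order, choose $b\in\mathcal B$, neighbors $a_1,\dots,a_d$ of $b$, and a function $\varphi:\Sigma\to\{1,\dots,d\}$. All choices are uniform, and independent given $b$. The order asks for $1/k$ of a truckload of every product $(a_j,v)$ with $\varphi(\psi_{a_jb}(v))=j$. There are at most $k$ such products. The rest of the order is a filler product that has no trucks.

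This distribution has polynomial support. By regularity, each $a_j$ is uniform on $\mathcal A$. Every product has initial stock $n$, so all demand can be met. Set $c_h=k$ and $c_m=h_y=\delta c/2$. Pairing a full trailer with an order that contains its product then saves 1, and parking a trailer costs at least $\delta c$. With $\varepsilon=\delta^2/(kq)$ we have $\varepsilon H=\delta n$.

*Satisfiable instances.* Let $\sigma$ satisfy all edges. Let $\pi$ park the $m$ trailers $(a,\sigma(a))$, so that $C(\pi)=cn$. Each order contains the product $(a_j,\sigma(a_j))$ for $j=\varphi(\sigma(b))$, and this vertex $a_j$ is uniform on $\mathcal A$. The expected number of distinct vertices obtained from the $n$ orders is at least $n-\binom n2/m\ge(1-\delta)n$. So $\pi$ can achieve $R(\pi)\ge(1-\delta)n$. A policy with the stated guarantee therefore earns at least

$$n\,(\alpha-\theta e^{-\theta}-3\delta).\tag{7}$$

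*Instances far from satisfiable.* Suppose a policy parks $\beta m$ trailers, at a cost of at least $\beta cn$. If $\beta>3$, its net savings are negative. Assume $\beta\le3$, and let $\Lambda(a)$ be the set of labels $v$ for which $(a,v)$ is parked. Consider one random order.

By Markov's inequality, some $\Lambda(a_j)$ has more than $L$ elements with probability at most $d\beta/L\le\delta$.

For $j\ne j'$, let $\rho$ be the probability that $\Lambda(a_j)$ and $\Lambda(a_{j'})$ both have at most $L$ elements and that their images under $\psi_{a_jb}$ and $\psi_{a_{j'}b}$ intersect. Label each $a$ by a random element of $\Lambda(a)$. Independently, label each $b$ by the image of a random element of $\Lambda(a')$, for a random neighbor $a'$. Use arbitrary labels when a set is empty. This labeling satisfies at least a $\rho/L^2$ fraction of the edges in expectation, so $\rho\le L^2s$. Summing over pairs $j,j'$ gives at most $\delta$.

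Thus, with probability at least $1-2\delta$, the $d$ images are pairwise disjoint. In that case the probability over $\varphi$ that the order contains no parked product is at least $(1-1/d)^{\sum_j|\Lambda(a_j)|}$. By Jensen's inequality, the order contains no parked product with overall probability at least

$$(1-1/d)^{d\beta}-2\delta\ge e^{-\beta}-3\delta.$$

The expected net savings are then at most $n(1-e^{-\beta}-\beta e^{-\theta}+3\delta)$. This expression is largest at $\beta=\theta$, where it is positive. So every policy, randomized or not, earns at most

$$n\,(1-e^{-\theta}-\theta e^{-\theta}+3\delta).\tag{8}$$

By the choice of $\delta$, (7) exceeds (8) by at least $\delta n$. The net savings of one run are $O(n)$ in absolute value. A constant number of simulated runs therefore distinguishes the two cases with probability at least $2/3$. ∎

The same instances show why net savings alone are the wrong yardstick.

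**Observation 5.2** *Unless NP $\subseteq$ BPP, no polynomial-time policy always earns a fixed positive fraction of the optimal net savings in the Full-Truckload case.*

Indeed, in the satisfiable case the optimum is at least $n(1-e^{-\theta}-2\delta)$. The ratio of (8) to this quantity tends to zero when $\theta\to0$ and $\delta\le\theta^3$. With a known schedule, the same problem is a minimum cost flow.

The parameter $\theta$ also has a simple meaning. For a benchmark with $C<R\le eC$, the best choice is $\theta=\ln(R/C)$. Up to the additive error, the guarantee then becomes

$$R-C-C\ln(R/C).$$

This is the bound that Feige et al. (2013) obtain for static facility location. In the construction above, $R\approx n$ and $C\approx e^{-\theta}n$, and (8) equals this bound up to $O(\delta n)$. So the bound is tight at every ratio $R/C$ in $(1,e]$.

## 6 Conclusions

Uncertainty changes the nature of rolling inventory. The Full-Truckload problem loses its integrality, and its net savings become hard to approximate within any constant factor. A sharp guarantee nevertheless survives. Given a simulator, and up to any fixed fraction of the handling bill, one can obtain $1-e^{-\theta}$ of the savings of any Full-Truckload policy, less $\theta$ times its costs. For $\theta\in(0,1]$, no larger coefficient is possible in polynomial time unless NP $\subseteq$ BPP.

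The results have limits. The error in Theorems 3.1 and 4.1 is additive. The degree of the polynomial grows as $\varepsilon$ decreases, so the algorithms establish what is possible and are not yet practical tools; we report no computational study. Partial unloading is covered only when $T$ or $c_h/h_y$ is bounded, and the Ready-To-Go policy is not covered. We also do not determine the best guarantee against benchmarks with $R>eC$, a range that includes matching without costs.
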